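# Common Learning in Logarithmic Time with Bounded Evidence and Imperfect Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many agents learn a parameter, drawn from a finite set, from private signals that are i.i.d. over time. How many orders of belief do $t$ observations deliver? Suppose that likelihood ratios are bounded and that, given a public component, any two agents' signals have maximal correlation at most $\rho<1$. With $K$ signals per agent, we show that $k$th-order mutual belief in the true parameter fails with probability at most $e^{-\lambda t}$ times a polynomial in $t$ and $\min\{k,K\}$. Here $\lambda$ is a Chernoff exponent for individual learning, and either $k$ or $K$ may be infinite. Under these assumptions, common belief takes $O(\log K)$ observations, and arbitrary signal spaces yield beliefs of order exponential in $t$. The bound contains the two-agent theorem of Cripps, Ely, Mailath, and Samuelson and also applies to their counterexample. For two agents, likelihood ratios bounded by 2, high confidence and strong correlation, the implied learning time is sharp up to an absolute constant as $\min\{k,K\}\to\infty$.

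Keywords: Common learning, higher-order beliefs, maximal correlation, speed of learning.

JEL Classification Numbers: D82, D83.

## 1 Introduction

Several agents try to infer an unknown parameter, each from a private stream of signals. Signal profiles are i.i.d. over time and may be correlated within a period. Cripps, Ely, Mailath, and Samuelson (2008), henceforth CEMS, proved that with finitely many signals, individual learning makes the parameter approximate common knowledge. They also showed that this can fail with countably many signals. How many orders of belief do $t$ observations deliver, and how does the answer depend on the number of signals?

We answer under two assumptions. First, one-period likelihood ratios are at most $b$. Second, conditional on a (possibly trivial) public signal, any two agents' signals have maximal correlation at most $\rho<1$. If each agent has at most $K$ signals, then

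$$
\Pr\big(\text{the true parameter is not mutually $q$-believed to order $k$ at date $t$}\big)\le A\,t^{\beta}\min\{k,K\}^{\alpha}e^{-\lambda t}.
$$

The exponent $\lambda$ measures individual learning alone. The constants $A,\alpha,\beta$ depend on the signal distributions only through $b$ and $\rho$.

Both assumptions hold automatically for two agents with finite signal sets, so the case $k=\infty$ contains the theorem of CEMS. It adds that, for given $b$, $\rho$ and $\lambda>0$, the wait for common belief grows only logarithmically in $K$. The case $K=\infty$ shows that, under the same assumptions, arbitrary signal spaces yield exponentially many orders of belief. This is true even in the counterexample of CEMS.

These magnitudes matter for coordination. In the investment game of CEMS, the agents can act only once the parameter is common $q$-belief. Truncating the counterexample at a large $K$ restores common learning, but that is of little use if the resulting delay is enormous. Our bound says that raising $K$ by a given factor, with $b$, $\rho$ and $\lambda$ fixed, adds only about a constant number of periods to the guaranteed date.

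The closest earlier result is that of Frick, Iijima, and Ishii (2023). For a fixed finite signal structure, they show that common belief and individual belief fail with the same exponential rate. Their statement has an $o(t)$ error in the exponent. Under our assumptions we bound that error from above by $O(\log t+\log K)$, uniformly across signal structures. When likelihood ratios are bounded on both sides, we also extend their rate to arbitrary signal spaces for all subexponential orders of belief.

The difficulty is that each additional order of belief can multiply the probability of failure by a constant. Iterating that estimate reaches only orders linear in $t$. CEMS, Frick, Iijima, and Ishii (2023), and Cripps (2024) avoid it through contractions on empirical frequencies, and the counterexample of CEMS lacks such a contraction. We use only a contraction of variances. It lets us square the probability of further contagion from time to time, so that a constant factor is lost each time the order *doubles*.

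Section 4 shows that the logarithm is unavoidable. For two agents, $b=2$, and $q$ and $\rho$ near one, the worst-case learning time for large $\min\{k,K\}$ is of order

$$
\frac{\log\frac1{1-q}}{(1-\rho)\,\lambda}\,\log\min\{k,K\}.
$$

## 2 A Model of Learning from Private Signals

### 2.1 Individual Learning

We use the model of CEMS. A parameter is drawn from a finite set $\Theta$, with $|\Theta|\ge2$, according to a full-support prior $p$. There are $n\ge2$ agents. In each period $s=0,1,\dots$, agent $\ell$ observes a signal $z_{\ell s}$ in a standard Borel space $Z_\ell$. Let $K\equiv\max_\ell|Z_\ell|$, with $K=\infty$ if some $Z_\ell$ is infinite.

Given $\theta$, signal profiles are i.i.d. with law $\pi^\theta$ and marginals $\phi_\ell^\theta$. We write $P$ for the resulting measure on the space $\Omega$ of parameters and signal sequences, and $P^\theta$ and $E^\theta$ for probability and expectation given $\theta$. Agent $\ell$'s information at date $t$ is the $\sigma$-algebra $\mathscr H_{\ell t}$ generated by $(z_{\ell s})_{s<t}$. Logarithms are natural unless a base is shown.

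Fix the true parameter $\theta$. For $\theta'\neq\theta$, let $L_\ell^{\theta'}$ be the density, with respect to $\phi^\theta_\ell$, of the absolutely continuous part of $\phi_\ell^{\theta'}$. By Bayes' rule, $P^\theta$-almost surely,

$$
P(\theta\mid\mathscr H_{\ell t})=\frac{p(\theta)}{p(\theta)+\sum_{\theta'\ne\theta}p(\theta')\prod_{s<t}L_\ell^{\theta'}(z_{\ell s})}.\tag{1}
$$

Agent $\ell$ *learns* $\theta$ if this posterior converges to one in $P^\theta$-probability. This happens exactly when $\phi_\ell^{\theta'}\ne\phi_\ell^\theta$ for all $\theta'\neq\theta$.

### 2.2 Higher-Order Beliefs and Common Learning

For $q\in(0,1)$ and an event $F$, let

$$
B_t^q(F)\equiv\bigcap_\ell\{P(F\mid\mathscr H_{\ell t})\ge q\},\qquad C_t^{q,k}(F)\equiv\bigcap_{j=1}^k[B_t^q]^j(F).
$$

On $C_t^{q,k}(F)$, the event $F$ is *mutually $q$-believed to order $k$*. The case $k=\infty$ is *common $q$-belief* (Monderer and Samet, 1989).

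**Definition 1 (Common Learning)** *The agents* commonly learn $\theta$ *if $P^\theta(C_t^{q,\infty}(\theta))\to1$ for every $q\in(0,1)$.*

## 3 Sufficient Conditions for Learning in Logarithmic Time

### 3.1 A Finite-Sample Bound

Both assumptions are imposed at the true parameter $\theta$.

**Assumption 1 (Bounded Evidence)** *There is $b>1$ such that $L_\ell^{\theta'}\le b$ for all $\ell$ and $\theta'\ne\theta$.*

**Assumption 2 (Imperfect Correlation)** *There are $\rho\in(0,1)$ and measurable maps $w_\ell$ from $Z_\ell$ into a standard Borel space such that $w_1(z_1)=\dots=w_n(z_n)\equiv w$ holds $\pi^\theta$-almost surely. For almost every $w$, under $\pi^\theta(\cdot\mid w)$,*

$$
\operatorname{Var}\big(E[f(z_{\ell'})\mid z_\ell]\big)\le\rho^2\operatorname{Var}\big(f(z_{\ell'})\big)\tag{2}
$$

*for all $\ell\ne\ell'$ and all bounded measurable $f$.*

We call $w$ the *public signal*. It may be constant. Inequality (2) says that the maximal correlation between $z_\ell$ and $z_{\ell'}$ is at most $\rho$, a condition that is symmetric in the two agents.

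We measure the speed of individual learning by

$$
\lambda\equiv\min_{\ell,\ \theta'\ne\theta}\ \max_{\sigma\in[0,1]}\ -\log E^\theta\Big[\max\{L_\ell^{\theta'},1/b\}^\sigma\Big]\ \in[0,\log b].\tag{3}
$$

If each agent's marginals are mutually absolutely continuous and $1/b\le L_\ell^{\theta'}\le b$, then $\lambda$ is the smallest Chernoff information between $\phi_\ell^\theta$ and an alternative. In general, if every agent learns $\theta$, then $E^\theta[(L_\ell^{\theta'})^{1/2}]<1$ for all $\ell$ and $\theta'\ne\theta$. By dominated convergence, $\lambda>0$ once $b$ is chosen large enough.

Define

$$
\kappa\equiv\log\frac{6(n-1)}{1-q},\qquad\gamma\equiv\log\frac1\rho,\qquad\alpha\equiv\frac{2\kappa\log b}{\gamma},\qquad\beta\equiv\alpha+\frac\kappa\gamma .
$$

We can now state the central result.

**Proposition 1** *Let Assumptions 1 and 2 hold and let $q\in(0,1)$. There is a constant $A$, depending only on $q,n,b,\rho,|\Theta|$ and $p(\theta)$, such that for all $t\ge1$ and all $k\in\{1,2,\dots,\infty\}$ with $\min\{k,K\}<\infty$,*

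$$
1-P^\theta\big(C_t^{q,k}(\theta)\big)\le A\,t^\beta\min\{k,K\}^\alpha e^{-\lambda t}.\tag{4}
$$

**Corollary 1** *Let Assumptions 1 and 2 hold with $\lambda>0$, and let $q\in(0,1)$.*

*(i) If $K<\infty$, the agents commonly learn $\theta$.*

*(ii) For arbitrary signal spaces and $0<c<\lambda/\alpha$, we have $P^\theta\big(C_t^{q,\lfloor e^{ct}\rfloor}(\theta)\big)\to1$.*

*(iii) For each $\delta>0$ there is $N_0$, depending only on $\delta$, $\lambda$ and the quantities that determine $A$, such that if $N\equiv\min\{k,K\}\in[N_0,\infty)$, then*

$$
P^\theta\big(C_t^{q,k}(\theta)\big)\ge1-\delta\qquad\text{for all }t\ge\frac{2\alpha}{\lambda}\log N .
$$

*(iv) Suppose also that each agent's marginals are mutually absolutely continuous, with $L_\ell^{\theta'}\ge1/b$. If $\log\min\{k_t,K\}=o(t)$, then*

$$
1-P^\theta\big(C_t^{q,k_t}(\theta)\big)=e^{-\lambda t+o(t)}.
$$

**Proof.** Parts (i) and (ii), and the upper bound in (iv), are immediate from (4). In (iii), $N^\alpha\le e^{\lambda t/2}$, so the right side of (4) is at most $At^\beta e^{-\lambda t/2}$, and $t$ is large when $N$ is.

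For the lower bound in (iv), let $(\ell,\theta')$ attain the minimum in (3) and write $L=L_\ell^{\theta'}$. By (1), agent $\ell$ does not $q$-believe $\theta$ if $\prod_{s<t}L(z_{\ell s})>p(\theta)/(qp(\theta'))$. The variable $\log L$ is bounded, has negative mean, and is positive with positive probability. Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3) therefore gives this event probability $(\inf_{\sigma\in\mathbb R}E^\theta[L^\sigma])^te^{o(t)}$. The convex function $\sigma\mapsto E^\theta[L^\sigma]$ equals one at $0$ and $1$, so its infimum is $e^{-\lambda}$. ■

**Remark 1 (Finite signal sets)** Assumption 1 always holds with finite signal sets. For two agents so does Assumption 2, by a familiar argument (Witsenhausen, 1975). Discard null signals, join $z_1$ to $z_2$ when $\pi^\theta(z_1,z_2)>0$, and let $w$ be the connected component. Given $w$, if the two variances in (2) are equal, then $f(z_{\ell'})=E[f(z_{\ell'})\mid z_\ell]$ almost surely, and connectedness forces $f$ to be constant. On the compact set of functions with mean zero and variance one, the left side of (2) thus has a maximum below one. There are finitely many components, so one $\rho<1$ serves for all.

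Corollary 1(i) therefore contains the main theorem of CEMS (their Proposition 3). The same argument, with $w$ constant, covers any number of agents when every pair of signals has full support. For $n\ge3$, however, Assumption 2 is a real restriction, since it excludes a signal shared exactly by some agents but not by all. We do not treat that case. ♦

**Remark 2 (The counterexample of CEMS)** In that example the possible signal pairs $(0,0),(1,0),(1,1),(2,1),\dots$ are the consecutive edges of a path. Under either parameter, the $j$th edge has probability within constant factors of $\zeta^j$, for some $\zeta\in(0,1)$. Each likelihood ratio takes two values, so Assumption 1 holds.

For Assumption 2, take $w$ constant and $f$ bounded. Let $\tilde f(z_2)=E[f(z_1)\mid z_2]$, and let $\delta_j$ be the value of $|f(z_1)-\tilde f(z_2)|$ on edge $j$. On that edge, $|f(z_1)-f(0)|\le\sum_{i\le j}\delta_i$. The Cauchy–Schwarz inequality gives, with constants independent of $f$,

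$$
\operatorname{Var}f\le c_1\sum_j\zeta^j\Big(\sum_{i\le j}\delta_i\Big)^2\le c_2\sum_j\zeta^{j/2}\sum_{i\le j}\zeta^{i/2}\delta_i^2\le c_3E\big[(f-\tilde f)^2\big].
$$

The last expectation equals $\operatorname{Var}f-\operatorname{Var}\tilde f$, which yields (2).

Corollary 1(ii) now shows that beliefs of order $e^{ct}$ are attained in this example. For $q$ near one and large $t$, CEMS exhibit a failure at an order below $2^{t+1}$. The exponential length of their argument is thus unavoidable. ♦

### 3.2 Outline of the Proof

We give each agent a sequence of nonnegative test statistics, one for each order of belief. The first exceeds one whenever the agent doubts $\theta$, and its mean is of order $e^{-\lambda t}$. Each later statistic is a multiple of the agent's expectation of the others' preceding statistics. By Markov's inequality, an agent whose statistics are small believes that the others' are small. The resulting events are a finite-order version of the evident events of Monderer and Samet (1989).

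Each step multiplies the means by $e^\kappa$, so on its own this construction stops working after $O(t)$ steps. But a statistic exceeds one exactly when its square does. We may therefore replace it by its square, and this helps if doing so roughly squares its mean.

Our statistics are mixtures of products, with one factor per period. Iterated expectations act on each factor as Markov operators do, an observation of Samet (1998) that is also central in CEMS. Assumption 2 shrinks the variance of each factor at every step. If the normalized factors are bounded by $Y$, then after about $\log(tY)/(2\gamma)$ steps they are so nearly constant that squaring the statistic does roughly square its mean.

Squaring turns $Y$ into $Y^2$, so the next wait is about twice as long. The logarithm of the mean has doubled as well. Hence $I$ squarings reach an order proportional to $2^I$, while using up an amount of the initial exponent $\lambda t$ that is only linear in $I$. This produces the factor $k^\alpha$. The alternation of smoothing and raising to a power is in the spirit of Moser (1960) and of Aida and Stroock (1994).

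With $K$ signals, we can discard sufficiently rare signals so that $\log Y$ never exceeds a polynomial in $K$ and $t$. The waits then stop growing, and all remaining squarings together cost only a constant factor. This produces the factor $K^\alpha$.

### 3.3 Preliminary Results: Smoothing and Squaring

Fix $t\ge1$ and write $\mathscr H_\ell$ for $\mathscr H_{\ell t}$. Let $Q$ be $P^\theta$ conditioned on the public signals of periods $0,\dots,t-1$. Under $Q$, periods are independent and each satisfies (2).

For any fixed event $F$ and almost every public history, $P^\theta(F\mid\mathscr H_\ell)$ is a version of $Q(F\mid\mathscr H_\ell)$. This is because $\mathscr H_\ell$ is countably generated and contains the public history up to $P^\theta$-null sets. Consequently,

$$
P(F\mid\mathscr H_\ell)\ge P(\theta\mid\mathscr H_\ell)\,Q(F\mid\mathscr H_\ell)\qquad Q\text{-a.s.}\tag{5}
$$

We need (5) only for the countably many events $[B_t^q]^j(\theta)$. We fix a public history outside the null set on which any of these properties, or (1), fails. Relations between random variables or events are understood $Q$-almost surely.

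Let $\mathscr U_\ell(Y,v)$ be the set of finite sums

$$
U=\sum_ic_i\prod_{s<t}f_{is}(z_{\ell s})
$$

in which $c_i\ge0$ and every factor satisfies

$$
0\le f_{is}\le Y,\qquad E_Qf_{is}(z_{\ell s})=1,\qquad\operatorname{Var}_Qf_{is}(z_{\ell s})\le v.
$$

This set is closed under sums and nonnegative multiples, and $E_QU=\sum_ic_i$. The first two conditions imply that the variance is at most $Y$, and we abbreviate $\mathscr U_\ell(Y,Y)$ to $\mathscr U_\ell(Y)$.

**Lemma 1 (Smoothing)** *If $U\in\mathscr U_{\ell'}(Y,v)$ and $\ell\ne\ell'$, then $E_Q[U\mid\mathscr H_\ell]\in\mathscr U_\ell(Y,\rho^2v)$.*

**Proof.** By independence across periods, conditioning on $\mathscr H_\ell$ replaces each factor by $E_Q[f_{is}(z_{\ell's})\mid z_{\ell s}]$. This preserves its bounds and its mean, and (2) bounds its variance. ■

**Lemma 2 (Squaring)** *If $V\in\mathscr U_\ell(Y,1/t)$, there is $U\in\mathscr U_\ell(Y^2)$ with $U\ge V^2$ and $E_QU\le e\,(E_QV)^2$.*

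**Proof.** Write $V=\sum_ic_i\prod_sf_{is}$ and set

$$
U\equiv\Big(\sum_ic_i\Big)\sum_ic_i\prod_sf_{is}^2 .
$$

The Cauchy–Schwarz inequality gives $U\ge V^2$. We have $1\le E_Qf_{is}^2\le1+1/t$. The normalized factors $f_{is}^2/E_Qf_{is}^2$ are therefore at most $Y^2$, and $E_QU\le(1+1/t)^t(\sum_ic_i)^2$. ■

### 3.4 Preliminary Results: Rare Signals Can Be Ignored

The next lemma is the only place where finiteness of the signal sets is used. It needs no lower bound on the probability of any signal.

**Lemma 3** *Let $K<\infty$ and $\eta\in(0,1)$, and set $\bar Y\equiv(nKt/\eta)^{nK}$. There are events $G_\ell\in\mathscr H_\ell$, with intersection $G$, such that:*

*(i) $Q(G)\ge1-\eta$;*

*(ii) $Q(G\mid\mathscr H_\ell)\ge1-\eta$ on $G_\ell$;*

*(iii) for every $Y$ and $U\in\mathscr U_\ell(Y)$, there is $U'\in\mathscr U_\ell(\min\{Y,\bar Y\})$ with $E_QU'=E_QU$ and with $U'\ge U$ on $G_\ell$.*

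**Proof.** Let $\xi\equiv\eta/(nKt)$ and fix a period $s<t$. There are at most $nK$ probabilities $Q(z_{\ell s}=z)$. Hence one of the $nK+1$ intervals $(\xi^{j+1},\xi^j]$, $j=0,\dots,nK$, contains none of them. For this $j$, let $R_{\ell s}$ be the set of agent $\ell$'s signals of probability at most $\xi^{j+1}$. Then

$$
Q(z_{\ell s}\in R_{\ell s})\le K\xi^{j+1}=\frac{\eta}{nt}\,\xi^j,
$$

while each signal outside $R_{\ell s}$ has probability above $\xi^j\ge1/\bar Y$. Thus the event $z_{\ell's}\in R_{\ell's}$ has probability at most $\eta/(nt)$, both unconditionally and given any value of $z_{\ell s}$ outside $R_{\ell s}$.

Let $G_\ell\equiv\{z_{\ell s}\notin R_{\ell s}\text{ for all }s<t\}$. Independence across periods and a union bound give (i) and (ii).

For (iii), take $U'=U$ if $Y\le\bar Y$. Otherwise, replace each period-$s$ factor $f$ by $f\mathbf 1_{R_{\ell s}^c}+r$, where $r\equiv E_Q[f\mathbf 1_{R_{\ell s}}]\le1$. The new factor has mean one and is at least $f$ outside $R_{\ell s}$. Since $f\le(1-r)\bar Y$ outside $R_{\ell s}$, the new factor is at most $\bar Y$ everywhere. ■

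### 3.5 Proof of Proposition 1

Let $\varepsilon\equiv(1-q)/3$ and $\eta\equiv\varepsilon e^{-\lambda t}$. We run one construction in two versions. The *untrimmed* version has $G_\ell=\Omega$ and $\bar Y=\infty$. The *trimmed* version, available when $K<\infty$, takes $G_\ell$ and $\bar Y$ from Lemma 3. Properties (i)–(iii) of that lemma hold in both. Let $a_0\equiv0$ and, for $i\ge1$,

$$
Y_i\equiv\min\{b^{2^i},\bar Y\},\qquad d_i\equiv\Big\lceil\frac{\log(tY_i)}{2\gamma}\Big\rceil\ge1,\qquad a_i\equiv a_{i-1}+d_i .
$$

Then $Y_{i+1}=\min\{Y_i^2,\bar Y\}$ and $\rho^{2d_i}Y_i\le1/t$.

**The statistics.** Let $\psi_\ell^{\theta'}\equiv\max\{L_\ell^{\theta'},1/b\}^\sigma$, where $\sigma$ attains the maximum in (3) for the pair $(\ell,\theta')$. Define

$$
S_\ell\equiv\frac1{\varepsilon p(\theta)}\sum_{\theta'\ne\theta}\prod_{s<t}\psi_\ell^{\theta'}(z_{\ell s}).
$$

If $S_\ell<1$, each product in this sum is below $\varepsilon p(\theta)<1$. Since $\sigma\in[0,1]$, so is each product $\prod_sL_\ell^{\theta'}(z_{\ell s})$. By (1),

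$$
S_\ell<1\quad\Longrightarrow\quad P(\theta\mid\mathscr H_\ell)\ge1-\varepsilon.\tag{6}
$$

Because $1/b\le\psi_\ell^{\theta'}\le b$, dividing each factor by its $Q$-mean shows that $S_\ell\in\mathscr U_\ell(b^2)$. By Lemma 3(iii), choose $U_\ell(0)\in\mathscr U_\ell(Y_1)$ with the same mean as $S_\ell$ and with $U_\ell(0)\ge S_\ell$ on $G_\ell$.

For $a\ge1$, define recursively

$$
V_\ell(a)\equiv\frac2\varepsilon\sum_{\ell'\ne\ell}E_Q[U_{\ell'}(a-1)\mid\mathscr H_\ell].\tag{7}
$$

If $a\notin\{a_1,a_2,\dots\}$, set $U_\ell(a)\equiv V_\ell(a)$. For $a=a_i$, suppose inductively that $U_\ell(a_{i-1})\in\mathscr U_\ell(Y_i)$ for all $\ell$. Applying Lemma 1 at each of the $d_i$ intervening steps gives $V_\ell(a_i)\in\mathscr U_\ell(Y_i,1/t)$. Lemma 2, applied to $2^iV_\ell(a_i)$, and Lemma 3(iii) then provide $U_\ell(a_i)\in\mathscr U_\ell(Y_{i+1})$ with

$$
U_\ell(a_i)\ge4^iV_\ell(a_i)^2\ \text{ on }G_\ell,\qquad E_QU_\ell(a_i)\le e\,4^i\big(E_QV_\ell(a_i)\big)^2.\tag{8}
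$$

This completes the recursion. For $j\ge1$, define the decreasing sequences of events

$$
F_\ell(j)\equiv G_\ell\cap\Big\{\sum_{a=0}^{j-1}U_\ell(a)<1\Big\}\in\mathscr H_\ell,\qquad F(j)\equiv\bigcap_\ell F_\ell(j).
$$

**On $F(j)$, the parameter is believed to order $j$.** We show by induction that $F(j)\subset[B_t^q]^j(\theta)$. By (6), $P(\theta\mid\mathscr H_\ell)\ge1-\varepsilon$ on every $F_\ell(j)$. This settles the case $j=1$.

Now consider the event $F_\ell(j+1)$. The terms $V_\ell(a)$ with $1\le a\le j$ and $a\notin\{a_1,a_2,\dots\}$ sum to less than one. By (8), $V_\ell(a_i)<2^{-i}$ whenever $i\ge1$ and $a_i\le j$. Hence $\sum_{a=1}^jV_\ell(a)\le2$. Agent $\ell$ knows that $F_\ell(j)$ has occurred. So Lemma 3(ii), Markov's inequality and (7) give

$$
Q(F(j)^c\mid\mathscr H_\ell)\le\eta+\sum_{\ell'\ne\ell}\sum_{a=0}^{j-1}E_Q[U_{\ell'}(a)\mid\mathscr H_\ell]=\eta+\frac\varepsilon2\sum_{a=1}^jV_\ell(a)\le2\varepsilon.
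$$

By (5) and the induction hypothesis, on $F_\ell(j+1)$ agent $\ell$ gives $[B_t^q]^j(\theta)$ probability at least $(1-\varepsilon)(1-2\varepsilon)\ge q$. This completes the induction. Since the events $F(j)$ decrease,

$$
F(j)\subset C_t^{q,j}(\theta)\qquad\text{for all }j\ge1.\tag{9}
$$

**The events $F(j)$ have high probability.** Let $\mu(a)\equiv\sum_\ell E_QU_\ell(a)$. Since $2(n-1)/\varepsilon=e^\kappa$, equation (7) gives $\sum_\ell E_QV_\ell(a)=e^\kappa\mu(a-1)$. Thus

$$
\nu_i\equiv\sum_\ell E_QV_\ell(a_i)=e^{\kappa d_i}\mu(a_{i-1}).
$$

Using $e^\kappa\ge2$ for the first inequality and (8) for the second,

$$
\sum_{a=a_{i-1}}^{a_i-1}\mu(a)\le\nu_i,\qquad\nu_{i+1}\le e^{\kappa d_{i+1}}\,e\,4^i\,\nu_i^2.\tag{10}
$$

Raise the second inequality to the power $2^{-i}$ and iterate. Since $\sum_{i\ge1}2^{-i}(1+i\log4)<4$,

$$
\nu_i^{\,2^{1-i}}\le\mu(0)\exp\Big(4+\kappa\sum_{j=1}^i2^{1-j}d_j\Big).
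$$

For $I\in\{1,2,\dots,\infty\}$, let

$$
\Gamma_I\equiv e^{4+2\kappa}\,t^{\kappa/\gamma}\exp\Big(\frac\kappa\gamma\sum_{j=1}^I2^{-j}\log Y_j\Big).\tag{11}
$$

As $d_j\le1+\log(tY_j)/(2\gamma)$, we obtain $\nu_i\le(\Gamma_I\mu(0))^{2^{i-1}}$ for all $i\le I$.

Let $I$ be finite. If $\Gamma_I\mu(0)\le1/2$, then (10) gives $\sum_{a<a_I}\mu(a)\le\sum_{i\le I}\nu_i\le2\Gamma_I\mu(0)$. Lemma 3(i) and Markov's inequality then yield

$$
Q\big(F(a_I)^c\big)\le\eta+2\Gamma_I\mu(0).
$$

If $\Gamma_I\mu(0)>1/2$, this inequality is trivial. By (9), the same bound holds for $1-Q(C_t^{q,a_I}(\theta))$.

We now average that bound over public histories. The numbers $a_I$ and $\Gamma_I$ do not depend on the public history. By (3), the average of $\mu(0)=\sum_\ell E_QS_\ell$ is at most $n|\Theta|e^{-\lambda t}/(\varepsilon p(\theta))$. Hence

$$
1-P^\theta\big(C_t^{q,a_I}(\theta)\big)\le\Big(\varepsilon+\frac{2n|\Theta|}{\varepsilon p(\theta)}\,\Gamma_I\Big)e^{-\lambda t}.\tag{12}
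$$

Letting $I\to\infty$ shows that (12) also holds for $I=\infty$, with $a_\infty=\infty$.

**The number of squarings.** Below, $A_1,A_2,A_3$ depend only on $q,n,b,\rho$. Since $1/\log2<3/2$, we have

$$
b^{I\kappa/\gamma}\le(2^I)^{3\alpha/4}\qquad\text{for all }I\ge1.\tag{13}
$$

Suppose $k<\infty$, and use the untrimmed version. Let $I$ be the least positive integer with $2^I\log b\ge2\gamma k$. Then $a_I\ge d_I\ge k$ and $2^I\le A_1k$. The sum in (11) equals $I\log b$, so (13) gives

$$
\Gamma_I\le e^{4+2\kappa}t^{\kappa/\gamma}(A_1k)^{3\alpha/4}.
$$

By (12), inequality (4) holds with $k$ in place of $\min\{k,K\}$.

Suppose $K<\infty$, and use the trimmed version. Since $\lambda\le\log b$,

$$
\log\bar Y=nK\big(\log(nKt/\varepsilon)+\lambda t\big)\le A_2\,tK^{4/3}.
$$

Let $I$ be the least positive integer with $2^I\log b\ge\log\bar Y$, so that $2^{I+1}\le A_3tK^{4/3}$. Then

$$
\sum_{j=1}^\infty2^{-j}\log Y_j\le I\log b+2^{-I}\log\bar Y\le(I+1)\log b,
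$$

and (13) gives

$$
\Gamma_\infty\le e^{4+2\kappa}t^{\kappa/\gamma}(A_3t)^{3\alpha/4}K^\alpha.
$$

Since $C_t^{q,\infty}(\theta)\subset C_t^{q,k}(\theta)$, inequality (12) shows that (4) holds with $K$ in place of $\min\{k,K\}$. The two cases together prove the proposition. ■

## 4 A Counterexample to Faster Learning

Corollary 1(iii) guarantees order-$k$ belief with high probability from date $(2\alpha/\lambda)\log N$ onward, for large $N=\min\{k,K\}$. In the following range of parameters, that date cannot be improved by more than an absolute constant factor.

**Proposition 2** *There is an absolute constant $c>0$ with the following property. Fix $q\in[1-2^{-22},1)$, $\rho\in[7/8,1)$ and an integer $y\ge2$. For every sufficiently large $N$, there is a model with two agents, two equally likely parameters $\theta,\theta'$, and $N$ signals per agent such that:*

*(i) Assumptions 1 and 2 hold with $b=2$, the given $\rho$, and a constant public signal;*

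*(ii) $4^{-y}/24\le\lambda\le2\cdot4^{-y}$;*

*(iii) $C_t^{q,N}(\theta)$ is empty at some date $t\ge c\,(\alpha/\lambda)\log N$.*

Because $C_t^{q,k}(\theta)$ decreases in $k$ and null signals can be added freely, the example applies to every pair $(k,K)$ with minimum $N$. We have not tried to optimize the numerical constants.

The construction adapts that of CEMS, which builds on Rubinstein (1989). Their idea is to push signals, one at a time, to geometrically decreasing heights. To obtain the right dependence on $q$ and $\rho$, we push a block of signals at once and use a potential function to control the decline of earlier blocks.

**Proof.** *The signals.* Let $u\equiv1-\rho\le1/8$. Let $M$ be the Markov matrix on $\{0,\dots,N-1\}$ that moves up one step with probability $u$, moves down one step with probability $4u$, and otherwise stays put. Moves out of the set are replaced by staying put. This matrix is reversible with respect to the distribution $\phi(x)\propto4^{-x}$. Let $\pi^\theta(x,x')\equiv\phi(x)M(x,x')$, which is symmetric in the agents.

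For $N>y$, the number $r\equiv\phi(\{x\ge y\})$ lies in $[4^{-y}/2,4^{-y}]$, so $r\le1/16$. Under $\theta'$, let the signals be independent with marginal $L\phi$, where

$$
L(x)\equiv\begin{cases}2,&x\ge y,\\(1-2r)/(1-r),&x<y.\end{cases}
$$

Then $1/2\le e^{-2r}\le L\le2$. So Assumption 1 holds and $\lambda\le2r$. Also,

$$
\lambda\ge1-E^\theta\sqrt L=\tfrac12E^\theta\big[(\sqrt L-1)^2\big]\ge r/12 .
$$

This proves (ii).

For a function $f$, let $\Delta f(x)\equiv f(x+1)-f(x)$ for $0\le x\le N-2$, and set $\Delta f(-1)=\Delta f(N-1)=0$. For $0\le x\le N-2$,

$$
\Delta(Mf)(x)=(1-5u)\Delta f(x)+u\,\Delta f(x+1)+4u\,\Delta f(x-1).
$$

Hence $M$ multiplies the seminorm $\max_x2^{-x}|\Delta f(x)|$ by at most $1-5u+2u+2u=\rho$. Every eigenvalue with a nonconstant eigenfunction therefore has modulus at most $\rho$. Since $M$ is self-adjoint on $L^2(\phi)$, this gives (2) and proves (i).

*Contagion.* Fix a date $t$. For $j\ge0$, let $D_j$ be the set of private histories $x=(x_s)_{s<t}$ at which an agent gives $[B_t^q]^j(\theta)$ probability less than $q$. Here $[B_t^q]^0(\theta)$ is the event that the parameter is $\theta$. By symmetry, $D_j$ is the same for both agents. The event $[B_t^q]^{j+1}(\theta)$ occurs exactly when neither history lies in $D_j$. In particular, $D_j\subset D_{j+1}$.

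Given $\theta$ and one agent's history $x$, the other's history has law $M^{\otimes t}(x,\cdot)$. We claim that

$$
M^{\otimes t}(x,D_j)>2(1-q)\quad\Longrightarrow\quad x\in D_{j+1}.\tag{14}
$$

This is clear if $x\in D_0$. Otherwise the agent gives $\theta$ probability at least $1/2$, and so gives probability above $1-q$ to the other's history lying in $D_j$.

It helps to read (14) as a game. At position $x$, a *mover* names a set of histories whose $M^{\otimes t}(x,\cdot)$-probability exceeds $2(1-q)$. An opponent then picks the next position from that set. By (14) and induction, $x\in D_j$ whenever the mover can force play from $x$ into $D_0$ within $j$ rounds. It suffices to show that she can do so from every position in fewer than $N$ rounds.

*The mover's strategy.* Let

$$
g\equiv\Big\lfloor\frac1{22}\log_2\frac1{1-q}\Big\rfloor\ge1,\qquad m\equiv g\lceil1/u\rceil\le\frac{9g}{8u},\qquad y_i\equiv30^iy .
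$$

Let $J$ be the largest integer with $3y_J/u<N$. For large $N$, we have $J\ge\max\{2,(\log N)/4\}$. Take

$$
t\equiv\lfloor Jm/(6r)\rfloor\ge2Jm,
$$

and choose $J$ disjoint blocks of $2m$ coordinates each.

Play proceeds in phases $i=J,J-1,\dots,1$. Phase $i$ ends as soon as $m$ coordinates of block $i$ are at least $y_i$. Exactly $m$ such coordinates are then *marked*. Let $\Phi\equiv\sum_{s\text{ marked}}2^{-x_s}$. In each round of phase $i$, the mover names the set of next positions for which:

(a) no coordinate of block $i$ falls, and at least $g$ of its coordinates that are below $y_i$ rise;

(b) the new value of $\Phi$ is at most $1+8u$ times the old one.

We check that this move is allowed. No coordinate of block $i$ falls with probability at least $(1-4u)^{2m}\ge4^{-8um}\ge2^{-18g}$. Given this, the coordinates below $y_i$ rise independently, each with probability at least $u$. There are more than $m$ of them, so they include $g$ disjoint groups of size $\lceil1/u\rceil$. Each group contains a rising coordinate with probability at least $1-e^{-1}>1/2$. Thus (a) has probability at least $2^{-19g}$.

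The increase in $\Phi$ is at most the sum of $2^{-x_s}$ over the marked coordinates that fall. This sum has mean at most $4u\Phi$, so (b) has probability at least $1/2$ by Markov's inequality. Conditions (a) and (b) concern disjoint coordinates. Their joint probability is therefore at least $2^{-20g}$, which exceeds $2(1-q)$ because $1-q\le2^{-22g}$.

*The strategy reaches $D_0$.* At the start of phase $i$, the sum of $(y_i-x_s)^+$ over block $i$ is at most $2my_i$. It drops by at least $g$ per round, so the phase lasts at most $2my_i/g\le9y_i/(4u)$ rounds. All phases together last at most $3y_J/u<N$ rounds.

During phase $i$, the potential $\Phi$ grows by a factor of at most $e^{18y_i}\le2^{26y_i}$. The marking at the end of the phase adds at most $m2^{-y_i}$. Since $\sum_{1\le j<i}y_j\le y_i/29$ and $3y_i/29\ge y+i$, the final potential satisfies

$$
\Phi\le m\sum_{i=1}^J2^{-y_i+26y_i/29}\le m\,2^{-y}.
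$$

So at most $m$ of the $Jm$ marked coordinates end below $y$. At least $(J-1)m\ge3rt$ coordinates are then at least $y$, and

$$
\sum_{s<t}\log L(x_s)\ge3rt\log2-2rt>0 .
$$

The posterior on $\theta$ is below $1/2$, so the final position lies in $D_0$. Every history thus belongs to $D_{N-1}$, and $C_t^{q,N}(\theta)$ is empty.

Finally, $r\le12\lambda$ gives

$$
t\ge\frac{Jm}{12r}\ge\frac{g\log N}{576\,u\lambda}.
$$

Since $\gamma\ge u$ and $\kappa\le\log6+44g\log2$, the constant $\alpha$ is at most an absolute multiple of $g/u$. This proves (iii). ■

**Remark 3 (The role of bounded evidence)** Proposition 2 shows that the bound (4) must deteriorate as $\rho\to1$. It must also depend on $b$. Keep $\pi^\theta$ as above, with $N=t+1$, and let the signals under $\theta'$ be independent with marginal proportional to $2^{-x}$. Signal $0$ has probability at least $3/4$ under $\theta$ and at most $2/3$ under $\theta'$. The Chernoff information is therefore bounded away from zero as $t$ grows.

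The likelihood ratio now satisfies $L(x)\ge2^{x-1}$, so any history containing the signal $t$ lies in $D_0$ when $q>1/2$. If $2(1-q)<u$, the mover can raise a single coordinate to $t$ within $t$ rounds. Hence $C_t^{q,t+1}(\theta)$ is empty. Without a uniform bound on likelihood ratios, belief can fail at an order, and with a number of signals, only linear in $t$. ♦

## References

AIDA, S., AND D. STROOCK (1994): "Moment Estimates Derived from Poincaré and Logarithmic Sobolev Inequalities," *Mathematical Research Letters*, 1, 75–86.

CRIPPS, M. W. (2024): "Common Identification and Common Learning," arXiv:2406.20029.

CRIPPS, M. W., J. C. ELY, G. J. MAILATH, AND L. SAMUELSON (2008): "Common Learning," *Econometrica*, 76(4), 909–933. References in the text follow the working paper of August 22, 2006.

DEMBO, A., AND O. ZEITOUNI (1998): *Large Deviations Techniques and Applications*. Springer, New York, second edn.

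FRICK, M., R. IIJIMA, AND Y. ISHII (2023): "Learning Efficiency of Multiagent Information Structures," *Journal of Political Economy*, 131(12), 3377–3414.

MONDERER, D., AND D. SAMET (1989): "Approximating Common Knowledge with Common Beliefs," *Games and Economic Behavior*, 1, 170–190.

MOSER, J. (1960): "A New Proof of De Giorgi's Theorem Concerning the Regularity Problem for Elliptic Differential Equations," *Communications on Pure and Applied Mathematics*, 13, 457–468.

RUBINSTEIN, A. (1989): "The Electronic Mail Game: Strategic Behavior under 'Almost Common Knowledge'," *American Economic Review*, 79(3), 385–391.

SAMET, D. (1998): "Iterated Expectations and Common Priors," *Games and Economic Behavior*, 24, 131–141.

WITSENHAUSEN, H. S. (1975): "On Sequences of Pairs of Dependent Random Variables," *SIAM Journal on Applied Mathematics*, 28(1), 100–113.
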